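# Kernel Debiased Plug-in Estimation at Convergence: One-Sided Matching and an Exact Limit Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel debiased plug-in estimation (KDPE) is defined as the limit of a sequence of regularized likelihood steps, and its efficiency theory assumes that this limit is an interior point of the model. We ask what the limit is and how it is distributed. We answer both questions for a binary outcome, a scalar covariate, and Gaussian-kernel updates of the outcome regression in each treatment arm. The limit is never interior. Each arm has a random *pivot*, the minimizer of a logarithmic potential, and outside a window containing polylogarithmically many units KDPE imputes each missing outcome by copying the next observed outcome in the direction of the pivot. This rule does not depend on the pre-estimate, the penalty, or the bandwidth, over wide ranges of each. The fitted regression is inconsistent, yet its plug-in estimates of all bounded weighted treatment means are $\sqrt n$-consistent and asymptotically normal, with no asymptotic bias. Their variance exceeds the efficiency bound by an explicit amount, which is 50% for a constant treatment effect in a balanced trial.

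## 1 Introduction

Cho, Mukhin, Gan and Malenica (2024) proposed KDPE to obtain one fitted distribution that is efficient for many target parameters. The method repeatedly multiplies the current density by $1+h$, where $h$ maximizes a penalized likelihood over a reproducing kernel Hilbert space (RKHS) of scores. Their Theorem 2 concerns the limit $P_n^\infty$ of this recursion. It describes $P_n^\infty$ only through assumptions, one of which (their Assumption 3) is that the limit is interior.

However, $P_n^\infty$ is a definite function of the data, so one can try to compute it. We do so in the setting of their first experiment, an observational study with a covariate in $[0,1]$ and a binary outcome.

**Contributions.** For the recursion specified in Section 2.2, we prove three results.

1. The fitted regression converges to the 0–1 prediction of a hard-margin support vector machine (SVM). This adapts known arguments on implicit bias (Theorem 1).
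2. On noisy data this SVM is a one-sided matching rule with a single pivot. Its decision boundaries lie within $n^{-4}$ of a data point, always at the end of the gap that is farther from the pivot (Theorem 2).
3. The plug-in estimators satisfy a central limit theorem with an explicit, inefficient variance. No accuracy is required of the pre-estimate (Theorem 3).

The last two are the main results. Two difficulties arise at the $\sqrt n$ scale. We must identify all but $o(\sqrt n)$ of the imputations, and the pivot depends on the same outcomes that are being averaged.

Section 2 sets up the problem, Section 3 states the results, and Section 4 applies them to standard causal parameters. Proofs are in the Appendix.

### 1.1 Related Works

**Plug-in efficiency.** Bickel and Ritov (2003) ask when one nonparametric fit can serve many functionals. Suitably undersmoothed kernel ridge regression gives $\sqrt n$-consistent treatment effect estimates (Mou et al., 2023; Bruns-Smith et al., 2023). Those fits are regularized and linear in the outcomes, whereas the KDPE limit is neither. Chen, Liu and Malenica (2026) propose a different, continuous-time version of KDPE, which we do not study.

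**Matching.** Abadie and Imbens (2006) derive the limit law and efficiency loss of nearest-neighbor matching. This is the closest precedent for Theorem 3. Their matches are functions of the covariates and treatments. Ours come from an optimization problem and also depend on the outcomes.

**Interpolating classifiers.** Gradient descent with an exponentially tailed loss converges in direction to the maximum-margin separator (Soudry et al., 2018). An SVM resembles a nearest-neighbor rule when its bandwidth is much smaller than the spacing of the data (see Paccolat et al., 2020). We work in the opposite regime, where Gaussian least-squares interpolation is predicted to overfit catastrophically (Mallinar et al., 2022; Medvedev et al., 2024).

Nakkiran and Bansal (2020) conjecture that interpolating classifiers, including kernel SVMs, reproduce label frequencies, and they prove this for the nearest-neighbor rule. Kornowski et al. (2023) bound the risk of univariate maximum-margin ReLU networks up to constants. We know of no published result that locates the decision boundaries of a fixed-bandwidth Gaussian SVM on noisy data or gives a limit law for its averaged predictions.

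## 2 Problem Setup and Preliminaries

We observe $n$ independent copies of $O=(X,A,Y)\in[0,1]\times\{0,1\}^2$ with density $p(x,a,y)$.

**Notation.** Write $g_a(x)=P(A=a\mid X=x)$, $Q_a(x)=P(Y=1\mid A=a,X=x)$ and $\sigma_a^2=Q_a(1-Q_a)$. When an arm $a$ is fixed, its covariates are $x_1<\dots<x_N$, its outcomes are $y_1,\dots,y_N$, and $s_k=2y_k-1$. Positive constants $c,C$ may change between lines.

**Assumption 1.** Each function $p(\cdot,a,y)$ is Lipschitz and bounded away from zero.

Hence $g_a$ and $Q_a$ are Lipschitz and bounded away from 0 and 1.

### 2.1 Target Parameters

For bounded measurable weights $b=(b_0,b_1)$, let
$$\psi_b=E\big[b_0(X)Q_0(X)+b_1(X)Q_1(X)\big].$$
This family contains the treatment means, the average treatment effect (ATE), and their restrictions to subgroups. The influence function and efficiency bound are
$$\phi_b=\frac{b_A(X)\{Y-Q_A(X)\}}{g_A(X)}+\sum_a b_a(X)Q_a(X)-\psi_b,$$
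$$V_{\rm eff}(b)=\operatorname{Var}\Big(\sum_a b_aQ_a\Big)+\sum_aE\Big[\frac{b_a^2\sigma_a^2}{g_a}\Big].$$

### 2.2 The KDPE Recursion

Let $K(x,x')=e^{-\kappa(x-x')^2}$, with RKHS $\mathcal H$ and norm $\|\cdot\|$. As in the experiments of Cho et al., the law of $X$ is held at the empirical distribution and only the outcome regression is updated. The scores are
$$h(O)=\{Y-Q^\ell_A(X)\}u_A(X),\qquad u_0,u_1\in\mathcal H,$$
with squared norm $\|u_0\|^2+\|u_1\|^2$. Up to a constant factor in the norm, this is the image of the RKHS with kernel $1\{a=a'\}K(x,x')e^{-(y-y')^2}$ under their projection $h\mapsto h-P(h\mid A,X)$.

Start from any pre-estimates $Q_a^0:[0,1]\to(0,1)$. A step is
$$u_a^\ell=\arg\max_{u\in\mathcal H}\ \frac1n\sum_{i:A_i=a}\log\big[1+\{Y_i-Q_a^\ell(X_i)\}u(X_i)\big]-\lambda\|u\|^2,$$
$$Q_a^{\ell+1}=Q_a^\ell\{1+(1-Q_a^\ell)u_a^\ell\}.\tag{1}$$
We take $\lambda\ge1/2$, which makes every update a valid conditional law.

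**Remark 1 (Relation to the original implementation).** Like the theory of Cho et al., recursion (1) has no density floor and no stopping tolerance. It differs from their Appendix C.2 in two further ways. We project the scores before maximizing, so each step increases the likelihood of the model being fitted, whereas they project afterwards. Our kernel also does not couple the two arms. All our results concern (1).

## 3 The Limit of KDPE

### 3.1 Existence

The hard-margin SVM of arm $a$, without intercept, is
$$f_a=\arg\min\{\|f\|:\ f\in\mathcal H,\ s_kf(x_k)\ge1\text{ for all }k\}.\tag{2}$$
It exists and is unique because $K$ is strictly positive definite.

**Theorem 1 (Convergence).** *Suppose the covariates are distinct and arm $a$ is nonempty. Then every $Q_a^\ell$ takes values in $(0,1)$, none is a fixed point of (1), and*
$$Q_a^\ell(x)\longrightarrow Q_a^\infty(x):=1\{f_a(x)>0\}\qquad\text{whenever }f_a(x)\neq0.$$

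The values assigned in $[0,1]$ at the finitely many zeros of $f_a$ do not affect anything below. Since $Q^\infty_{A_i}(X_i)=Y_i$, the interior assumption fails for every sample.

### 3.2 The Pivot

Let $\Xi_a=\{x_k:y_k\ne y_{k+1}\}$ mark the changes of outcome in arm $a$. Define the potential
$$L_a(x)=\sum_{\xi\in\Xi_a}\rho(x-\xi),\qquad \rho(t)=\tfrac12\log(t^2+n^{-2}).$$
The *pivot* $\tau_a$ is the leftmost minimizer of $L_a$ on $[0,1]$. It involves no tuning parameter.

**Theorem 2 (One-sided matching).** *Let Assumption 1 hold, fix $\epsilon\in(0,1/2)$, and put $D_n=3(\log n)^{11}/n$. With probability tending to one, the following hold for both arms and all $\kappa\in(0,n^{1/2-\epsilon}]$ simultaneously.*

*(i) The function $f_a$ has one zero in each gap $(x_k,x_{k+1})$ with $y_k\neq y_{k+1}$, and no other real zeros. This zero is within $n^{-4}$ of $x_k$ if $x_k<\tau_a-D_n$, and within $n^{-4}$ of $x_{k+1}$ if $x_{k+1}>\tau_a+D_n$.*

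*(ii) If $|X_i-\tau_a|>D_n$, then $Q_a^\infty(X_i)$ is the outcome of the first arm-$a$ unit met when moving from $X_i$ toward $\tau_a$. This is unit $i$ itself if $A_i=a$.*

The proof (Appendix B) has three steps.

1. We factor $f_a$ into a polynomial and a slowly varying positive function, so that $\log|f_a|$ follows $L_a$ away from its zeros.
2. We show that all near-minimizers of $L_a$ form one short cluster.
3. Every run of equal outcomes contains a point with $|f_a|=1$. Away from the cluster, this can happen only next to a zero. The outermost run has just one adjacent zero, and its use of that zero determines the position of every subsequent one.

### 3.3 The Limit Law

The converged KDPE estimator is
$$\hat\psi_b=\frac1n\sum_{i=1}^n\sum_ab_a(X_i)Q_a^\infty(X_i).$$

**Theorem 3 (Asymptotic normality and exact efficiency loss).** *Let Assumption 1 hold. Let the pre-estimates, the penalty $\lambda\ge1/2$ and $\kappa\in(0,n^{1/2-\epsilon}]$ be arbitrary measurable functions of the data. For every bounded measurable $b$,*
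$$\sqrt n(\hat\psi_b-\psi_b)\ \rightsquigarrow\ N\Big(0,\ V_{\rm eff}(b)+\sum_aE\Big[b_a^2\sigma_a^2\,\frac{1-g_a}{g_a}\Big]\Big).$$
*The convergence is joint over any finite collection of weights. The added variance is positive unless $b=0$ almost everywhere.*

The proof (Appendix C) does not require the pivot to converge. Shifting the outcomes to the left of the pivot by one position turns the rule of Theorem 2 into one that always copies from the left. We show that this shift asymptotically preserves the law of the outcomes in total variation, even though the outcomes choose its endpoint.

**Remark 2 (What debiasing achieves).** All residuals vanish in the limit. The empirical mean of the estimated influence function is therefore exactly zero, for every $b$ and any positive propensity estimate. So KDPE does remove the plug-in bias of all these parameters at once, but efficiency does not follow. For parameters that are nonlinear in $Q_a$, even consistency can fail. Because $Q_a^\infty$ is binary, the plug-in estimate of $E[Q_a(X)^2]$ converges to $E[Q_a(X)]$.

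**Remark 3 (Distance to the limit).** Suppose $\lambda\ge1$, $\kappa\le\sqrt n$, and the pre-estimates lie in a fixed compact subset of $(0,1)$. Appendix D shows that, for some $\eta,c>0$ and with probability tending to one, bringing all residuals below $\eta$ takes at least $e^{cn\log n}$ steps. The simulations of Cho et al. stop after a few steps, so our results do not conflict with them.

## 4 Application to Treatment Effects

Let $\mu_a=E[Q_a(X)]$ and $\Delta_a=E[\sigma_a^2(1-g_a)/g_a]$. By Theorem 3, the asymptotic covariance of $(\hat\mu_0,\hat\mu_1)$ is the efficient covariance plus $\operatorname{diag}(\Delta_0,\Delta_1)$. The delta method gives the following.

| Parameter | Variance in excess of the efficiency bound |
|---|---|
| ATE | $\Delta_0+\Delta_1$ |
| Log relative risk | $\Delta_0/\mu_0^2+\Delta_1/\mu_1^2$ |
| Log odds ratio | $\sum_a\Delta_a/\{\mu_a(1-\mu_a)\}^2$ |

**The design of Cho et al.** Their DGP1 has uniform $X$ and smooth nuisance functions, with $g_a\in[1/6,5/6]$ and $Q_a\in[0.15,0.96]$. Assumption 1 holds, so the table applies.

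**A balanced trial.** If $g_a\equiv1/2$ and $Q_1-Q_0$ is constant, the efficiency bound for the ATE is $2E[\sigma_0^2+\sigma_1^2]$. The limit variance of KDPE is $3E[\sigma_0^2+\sigma_1^2]$.

**Comparison with ordinary matching.** For one nearest neighbor and a scalar covariate, the excess ATE variance is $\sum_aE[\sigma_a^2(1-g_a^2)/(2g_a)]$ (Abadie and Imbens, 2006). Our integrand is larger by the factor $2/(1+g_a)$, so converged KDPE is strictly less efficient than single-neighbor matching.

## 5 Conclusions

In this model the KDPE limit is a matching estimator whose direction is set by a logarithmic potential. It gives centered $\sqrt n$ limits from any pre-estimate, but it gains nothing from a good one and is inefficient for every nonzero weighted treatment mean. An efficiency theory for recursion (1) in this range of tuning parameters must therefore account for the stopping rule.

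Our proofs use the ordering of a scalar covariate. They do not cover several continuous covariates, kernels that couple the arms, or bandwidths $\kappa^{-1/2}$ of order $n^{-1/4}$ and below.

# Appendix

We fix an arm and drop the subscript $a$, except where the arms are combined.

## A Proof of Theorem 1

Here the sample is fixed, and constants may depend on it and on the tuning choices.

Suppose $Q^\ell$ takes values in $(0,1)$, and let $e_k^\ell=|y_k-Q^\ell(x_k)|$. With $\log t=-\infty$ for $t\le0$, the objective in (1) is upper semicontinuous and strongly concave. Its unique maximizer satisfies
$$u^\ell=\sum_kw_k^\ell s_kK(x_k,\cdot),\qquad w_k^\ell=\frac{e_k^\ell}{2\lambda n\{1+e_k^\ell s_ku^\ell(x_k)\}}>0.\tag{3}$$
Strict positive definiteness gives $u^\ell\ne0$, so $Q^\ell$ is not a fixed point.

Pair (3) with $u^\ell$, and use $t/(1+t)\le t$ and $\|u\|_\infty\le\|u\|$. This gives $\|u^\ell\|<1/(2\lambda)\le1$. Hence $Q^{\ell+1}>0$ and $1-Q^{\ell+1}=(1-Q^\ell)(1-Q^\ell u^\ell)>0$.

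The log-likelihood $n^{-1}\sum_k\log(1-e^\ell_k)$ is negative. Comparison with $u=0$ shows that step $\ell$ increases it by at least $\lambda\|u^\ell\|^2$. Therefore
$$\sum_\ell\|u^\ell\|^2\le-\frac1{\lambda n}\sum_k\log(1-e_k^0)<\infty.\tag{4}$$
The increment of $\operatorname{logit}Q^\ell$ is
$$\log\{1+(1-Q^\ell)u^\ell\}-\log(1-Q^\ell u^\ell)=u^\ell+O(\|u^\ell\|^2).$$
With $F^\ell=\sum_{j<\ell}u^j$, it follows that for each $x$,
$$\operatorname{logit}Q^\ell(x)=F^\ell(x)+O(1).\tag{5}$$

Let $W_\ell=\sum_kw_k^\ell$. By (2) and (3),
$$\|u^\ell\|\le W_\ell\le\langle u^\ell,f\rangle\to0.$$
Thus $e_k^\ell\to0$ for all $k$. By (5), $\gamma_\ell:=\min_ks_kF^\ell(x_k)\to\infty$, and $w_k^\ell$ is bounded above and below by constant multiples of $e^{-s_kF^\ell(x_k)}$. Since $te^{-t}$ is bounded on $[0,\infty)$,
$$\langle u^\ell,F^\ell\rangle=\sum_kw_k^\ell s_kF^\ell(x_k)\le W_\ell(\gamma_\ell+C).$$
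For large $\ell$, the function $F^\ell/\gamma_\ell$ is feasible in (2), so $\gamma_\ell\le\|F^\ell\|/\|f\|$. Consequently
$$\|F^{\ell+1}\|\le\|F^\ell\|+\frac{2\langle u^\ell,F^\ell\rangle+\|u^\ell\|^2}{2\|F^\ell\|}\le\|F^\ell\|+\frac{1+o(1)}{\|f\|}W_\ell .$$
As $\|F^\ell\|\to\infty$, we have $\sum_\ell W_\ell=\infty$. Summing gives
$$\|f\|\,\|F^\ell\|\le(1+o(1))\sum_{j<\ell}W_j\le(1+o(1))\langle F^\ell,f\rangle.$$
Hence $F^\ell/\|F^\ell\|\to f/\|f\|$, and (5) completes the proof. ∎

## B Proof of Theorem 2

From now on, constants do not depend on $n$ or on the tuning choices, and $n$ is large.

### B.1 A Regularity Event

**Lemma 1.** *There are constants $c_0,C_0>0$ such that the following event $\mathcal G$ has probability tending to one.*

- *(G1) Any two covariates are at least $n^{-3}$ apart.*
- *(G2) Every interval $I\subset[0,1]$ with $|I|\ge C_0\log n/n$ contains at most $C_0n|I|$ covariates and at least $c_0n|I|$ points of each $\Xi_a$.*

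*Proof.* A union bound shows that (G1) fails with probability $O(1/n)$.

Divide $[0,1]$ into $n$ equal cells. The upper bound in (G2) follows from the binomial Chernoff bound and a union bound over the $O(n^2)$ blocks of consecutive cells.

A cell containing arm-$a$ units with both outcomes contains a point of $\Xi_a$, and adding observations preserves the former property. In a sample of Poisson$(n/2)$ size, the cells have this property independently, each with probability at least $c$. That sample can be coupled to be a subset of ours with probability tending to one. The same Chernoff and union bounds give the lower bound in (G2). ∎

On $\mathcal G$, an interval of length $1/n$ contains at most $C\log n$ covariates. The gaps of each arm, including those at 0 and 1, have length at most $C\log n/n$.

### B.2 Factorization

Write $\Xi=\{\xi_1<\dots<\xi_m\}$. The arm splits into *runs* $0,\dots,m$, the maximal blocks of consecutive equal outcomes. Thus $\xi_j$ is the last point of run $j-1$. By continuity, $f$ has a zero $z_j$ in the open gap between runs $j-1$ and $j$.

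**Lemma 2.** *We have $f(x)=\pm G(x)\prod_{j=1}^m(x-z_j)$, where $G>0$ on $\mathbb R$ and $|(\log G)'|\le2\kappa$ on $[0,1]$. Every run contains a point at which $|f|=1$.*

*Proof.* We use the classical division argument behind Descartes' rule for Laplace transforms (see Karlin, 1968).

The optimality conditions for (2) give $f=\sum_k\alpha_ks_kK(x_k,\cdot)$, where $\alpha_k\ge0$, and $\alpha_k>0$ implies $|f(x_k)|=1$. Hence
$$e^{\kappa x^2}f(x)=\int e^{2\kappa xt}\,d\nu_0(t),\qquad \nu_0=\sum_k\alpha_ks_ke^{-\kappa x_k^2}\delta_{x_k}.$$

For a nonzero finite signed measure $\nu$ on $[0,1]$, let $\operatorname{sc}(\nu)$ be the supremum of those $r$ for which there are Borel sets $B_0<\dots<B_r$ whose masses strictly alternate in sign. By the Hahn decomposition, multiplying $\nu$ by a positive continuous function preserves $\operatorname{sc}(\nu)$. Also, $\operatorname{sc}(\nu)=0$ means that $\nu$ has one sign. We have $\operatorname{sc}(\nu_0)\le m$, with strict inequality if $\alpha$ vanishes on an entire run.

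Suppose $\int e^{2\kappa zt}d\nu(t)=0$, and put $M(t)=\int_{[0,t]}e^{2\kappa zs}d\nu(s)$. Then $M(0-)=M(1)=0$, and integration by parts gives
$$\int e^{2\kappa xt}d\nu(t)=(x-z)\int e^{2\kappa xt}d\tilde\nu(t),\qquad d\tilde\nu(t)=-2\kappa e^{-2\kappa zt}M(t)\,dt.$$
If $\operatorname{sc}(\tilde\nu)\ge r$, then $M$ strictly alternates in sign at some $t_0<\dots<t_r$. Its increments over $[0,t_0],(t_0,t_1],\dots,(t_r,1]$ then alternate too. So $\operatorname{sc}(\tilde\nu)\le\operatorname{sc}(\nu)-1$.

Apply this successively at $z_1,\dots,z_m$. The resulting measures are nonzero because $f\ne0$, and the last one satisfies $0\le\operatorname{sc}(\nu_m)\le\operatorname{sc}(\nu_0)-m$. Thus $\operatorname{sc}(\nu_0)=m$, which proves the claim about runs, and $\nu_m$ has one sign.

Take $G(x)=\int e^{-\kappa x^2+2\kappa xt}d|\nu_m|(t)$. Its logarithmic derivative is a weighted average of $2\kappa(t-x)$ over $t\in[0,1]$. ∎

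Call $x_k$ *exceptional* if $|f(x_k)|=1$ and $|x_k-z_j|\ge n^{-4}$ for all $j$.

**Lemma 3.** *On $\mathcal G$, for all $\kappa\le\sqrt n$, every exceptional point satisfies*
$$L(x_k)-L(\tau)\le C\log^3n+2\kappa|x_k-\tau|.$$

*Proof.* Let $\Pi(x)=\sum_j\log|x-z_j|$. The intervals $[\xi_j,z_j]$ are disjoint, and $\rho$ has total variation $O(\log n)$ on $[-1,1]$. Hence
$$\sup_{x\in[0,1]}\Big|\sum_j\rho(x-z_j)-L(x)\Big|\le C\log n.$$
Since $\log|t|\le\rho(t)$, we get $\Pi\le L+C\log n$ on $[0,1]$.

For $|t|\ge n^{-4}$, we have $\rho(t)-\log|t|\le\min\{C\log n,(nt)^{-2}\}$. Consecutive zeros are separated by data points, so an interval of length $1/n$ contains at most $C\log n$ zeros. Summing over such intervals gives $\Pi(x_k)\ge L(x_k)-C\log^2n$.

The same count and the bound $|\rho'(t)|\le\min(n,1/|t|)$ give $|L'|\le Cn\log^2n$. Choose an arm point $x'$ within $C\log n/n$ of $\tau$. Then $L(x')\le L(\tau)+C\log^3n$.

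Finally, $|f(x_k)|=1\le|f(x')|$, so Lemma 2 gives $\Pi(x_k)\le\Pi(x')+2\kappa|x_k-x'|$. Combining these inequalities proves the lemma. ∎

### B.3 Isolation of the Minimum

Let $\mathcal N(\delta)=\{x\in[0,1]:L(x)\le L(\tau)+\delta\}$. The next proof combines a counting argument in the style of the isolation lemma (Mulmuley et al., 1987) with a statistically undetectable perturbation of the data (cf. Chatterjee, 2019).

**Lemma 4.** *For any deterministic $\delta=\delta_n\in[1,\sqrt n/\log^2n]$, with probability tending to one,*
$$\operatorname{diam}\mathcal N(\delta)\le\delta^2\log^3n/n.$$

*Proof.* Put $w=\delta^2\log^2n/n$, so that $w\to0$. Let $R>5$ be a constant chosen below. For each center $\theta\in w\mathbb Z\cap[0,1]$, define
$$\Gamma_\theta=\min_{|x-\theta|\ge Rw}L(x)-\min_{|x-\theta|\le w}L(x),$$
with both minima restricted to $[0,1]$.

If $\operatorname{diam}\mathcal N(\delta)>(R+1)w$, then $|\Gamma_\theta|\le\delta$ for some $\theta$. It therefore suffices to prove $\sum_\theta P(E_\theta)\to0$, where $E_\theta=\mathcal G\cap\{|\Gamma_\theta|\le\delta\}$. Since $\Gamma_\theta>0$ implies $|\theta-\tau|<Rw$, every sample satisfies
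$$\sum_\theta1\{\Gamma_\theta>0\}\le2R+1.\tag{6}$$

*Step 1: a perturbation that breaks ties.* Take $\theta\le1/2$; for $\theta>1/2$, use the mirror image of the construction. Fix a $C^1$ function $v:\mathbb R\to[0,1]$, supported on $[2,5]$ and equal to 1 on $[3,4]$. For $\beta$ a fixed positive multiple of $\delta$, set
$$T(t)=t-\frac\beta n\,v\Big(\frac{t-\theta}w\Big).$$
Because $\beta/(nw)\to0$, this is an increasing diffeomorphism of $[0,1]$ that preserves $[\theta+2w,\theta+5w]$. Apply it to every covariate, keeping treatments and outcomes. Order is preserved, so $\Xi$ becomes $T\Xi$.

We have $1/(12w)\le\rho'(s)\le1/w$ for $s\in[w,6w]$. By (G2), for a sample in $\mathcal G$:

- if $|x-\theta|\le w$, then $L(x)$ decreases by an amount in $[c_0\beta/12,\,3C_0\beta]$;
- if $|x-\theta|\ge Rw$, then $L(x)$ changes by at most $3C_0\beta/(R-5)$.

Choose $R$ so that $3C_0/(R-5)\le c_0/24$. Then $\Gamma_\theta$ increases by an amount in $[c_1\beta,C_1\beta]$, where $c_1,C_1>0$ depend only on $c_0,C_0$.

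Fix an integer $q$ and let $\beta_j=B^j\delta$ for $j=1,\dots,q$. Choose the constant $B$ so large that the intervals $I_j=[c_1\beta_j-\delta,\,C_1\beta_j+\delta]$ are disjoint subsets of $(0,\infty)$. The perturbation with $\beta=\beta_j$ maps $E_\theta$ into $\{\Gamma_\theta\in I_j\}$.

*Step 2: its cost in probability.* A change of variables gives
$$P(\Gamma_\theta\in I_j)\ge E\Big[1_{E_\theta}\prod_{i=1}^n(1+Z_i)\Big],\qquad 1+Z_i=\frac{p(T(X_i),A_i,Y_i)\,T'(X_i)}{p(X_i,A_i,Y_i)}.$$
The $Z_i$ are independent and centered. By Assumption 1,
$$|Z_i|\le\frac{C_q\delta}{nw}\,1\{|X_i-\theta|\le5w\}.$$
Thus $\max_i|Z_i|$ and $\sum_iEZ_i^2$ are at most $C_q/\log^2n$, and so is $\sum_iZ_i^2$ on $\mathcal G$.

Bernstein's inequality gives $P(\sum_iZ_i<-1/2)\le e^{-c_q\log^2n}$. On the rest of $\mathcal G$,
$$\prod_i(1+Z_i)\ge\exp\Big(\sum_iZ_i-\sum_iZ_i^2\Big)\ge\frac12.$$
Hence, uniformly in $\theta$ and $j\le q$,
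$$P(E_\theta)\le2P(\Gamma_\theta\in I_j)+e^{-c_q\log^2n}.$$

*Step 3: counting.* Average over $j$, sum over the at most $n+1$ centers, and use (6). This yields
$$\sum_\theta P(E_\theta)\le\frac{2(2R+1)}q+o(1).$$
Since $q$ is arbitrary, the lemma follows. ∎

### B.4 Completing the Proof

*Exceptional points are near the pivot.* Define deterministic sequences by
$$d_0=1,\qquad\delta_r=\log^4n+2n^{1/2-\epsilon}d_r,\qquad d_{r+1}=\delta_r^2\log^3n/n.$$
By induction, $d_r\le1$ and $d_{r+1}\le2\log^{11}n/n+n^{-\epsilon}d_r$. So $d_{r_0}\le D_n$ for $r_0=\lceil1/\epsilon\rceil$.

With probability tending to one, $\mathcal G$ holds and so does the conclusion of Lemma 4 for $\delta_0,\dots,\delta_{r_0-1}$. This event does not involve $\kappa$. On it, Lemma 3 shows that an exceptional point within $d_r$ of $\tau$ belongs to $\mathcal N(\delta_r)$, and hence is within $d_{r+1}$ of $\tau$. All exceptional points are therefore within $D_n$ of $\tau$.

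*Propagation from the ends.* Consider a run lying entirely to the left of $\tau-D_n$. By Lemma 2, it contains a point with $|f|=1$. This point is not exceptional, so it is within $n^{-4}$ of a zero. By (G1), it is an endpoint of the gap containing that zero.

Run 0 is adjacent only to $z_1$, which forces $z_1-\xi_1<n^{-4}$. Suppose that $z_j-\xi_j<n^{-4}$ and $\xi_{j+1}<\tau-D_n$. By (G1), $z_j$ is more than $n^{-4}$ from run $j$. That run must therefore use $z_{j+1}$, so $z_{j+1}-\xi_{j+1}<n^{-4}$. The same induction applies from the right end. Together with Lemma 2, this proves (i).

If $X_i<\tau-D_n$, then (G2) provides a first arm point $x_k\ge X_i$. By (i) and (G1), $f$ has no zero in $[X_i,x_k]$, so $Q^\infty(X_i)=y_k$. The other side is symmetric, which proves (ii). ∎

## C Proof of Theorem 3

Let $\mathcal D=(X_i,A_i)_{i\le n}$ be the design. Whenever we use the gap and count bounds conditionally on $\mathcal D$, we restrict to designs satisfying them. By Lemma 1, these designs have probability tending to one. Given $\mathcal D$, the outcomes $y_k$ are independent Bernoulli$(Q(x_k))$ variables, with mass functions $\pi_k$.

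### C.1 Shifting the Outcomes

Draw $U$ uniformly from $[0,1]$, independently of the data. Let $t(y)$ be the largest point of the grid $n^{-2/3}(U+\mathbb Z)$ not exceeding the pivot $\tau(y)$, and put $J(y)=\#\{k:x_k\le t(y)\}$.

Let $y^*$ be a conditionally independent copy of $y$. Define $y^{(0)}=y$ and
$$y^{(j)}=(y_2,\dots,y_j,\ y_j^*,\ y_{j+1},\dots,y_N),\qquad1\le j\le N.$$

**Lemma 5.** *The total variation distance between the conditional laws of $y^{(J(y))}$ and $y$, given $(\mathcal D,U)$, tends to zero in probability.*

*Proof.* Passing from $y$ to $y^{(j)}$ moves points of $\Xi$ across intervals with disjoint interiors, and adds or removes at most four points. It therefore changes $L$ by at most $C\log n$ in supremum norm. So all the pivots $\tau(y^{(j)})$ lie in the set $\mathcal N(\log^4n)$ computed from $y$.

By Lemma 4, this set has diameter at most $\log^{11}n/n$ with probability tending to one. In that case, its convex hull meets the grid with probability at most $n^{-1/3}\log^{11}n$. Hence the event
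$$\Omega=\{J(y^{(j)})=J(y)\text{ for all }j\}$$
has probability tending to one.

Now condition on $(\mathcal D,U)$. The likelihood ratio of the law of $y^{(j)}$ to that of $y$ is
$$\Lambda_j(y)=\prod_{k<j}\frac{\pi_{k+1}(y_k)}{\pi_k(y_k)}.$$
This is a martingale in $j$ with mean one, and
$$E\Lambda_N^2=\prod_{k<N}\Big[1+\frac{\{Q(x_{k+1})-Q(x_k)\}^2}{\sigma^2(x_k)}\Big]\le e^{C\log n/n}.$$
Doob's inequality gives $E\max_j|\Lambda_j-1|\to0$. For any set $\mathcal E$ of outcome vectors,
$$\begin{aligned}
P(y^{(J(y))}\in\mathcal E,\ \Omega)&\le\sum_jP\big(y^{(j)}\in\mathcal E,\ J(y^{(j)})=j\big)\\
&=E\big[1\{y\in\mathcal E\}\Lambda_{J(y)}(y)\big]\\
&\le P(y\in\mathcal E)+E\max_j|\Lambda_j-1|.
\end{aligned}$$
The conditional probability of $\Omega^c$ tends to zero in probability. Taking the supremum over $\mathcal E$ proves the lemma. ∎

### C.2 Completing the Proof

*Step 1: matching representation.* Write $\varepsilon_k=y_k-Q(x_k)$. With $x_0=-\infty$ and $x_{N+1}=\infty$, define
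$$B_k^+=\sum_{i:\,x_{k-1}<X_i\le x_k}b(X_i),\qquad B_k^-=\sum_{i:\,x_k\le X_i<x_{k+1}}b(X_i),$$
$$R_j=n^{-1/2}\Big(\sum_{k\le j}B_k^+\varepsilon_k+\sum_{k>j}B_k^-\varepsilon_k\Big).$$
On $\mathcal G$, only $O(n^{1/3})$ covariates lie within $2n^{-2/3}$ of $\tau$. By Theorem 2, with probability tending to one, every other unit receives the outcome assigned to it in $R_{J(y)}$. Its match is at distance $O(\log n/n)$, and $Q$ is Lipschitz. Therefore
$$\sqrt n(\hat\psi_b-\psi_b)=H_n+\sum_aR_{a,J_a}+o_P(1),\tag{7}$$
where
$$H_n=n^{-1/2}\sum_i\Big\{\sum_ab_a(X_i)Q_a(X_i)-\psi_b\Big\}.$$

*Step 2: reduction to Lipschitz weights.* Doob's inequality, applied in both directions, gives
$$E\big[\max_jR_j^2\mid\mathcal D\big]\le\frac Cn\sum_k\{(B_k^+)^2+(B_k^-)^2\}.$$
By Cauchy–Schwarz, $\sum_k(B_k^\pm)^2\le\sum_ib(X_i)^2m_i^\pm$, where $m_i^\pm$ is the number of terms in the sum $B_k^\pm$ containing unit $i$ (zero if there is none). Given all covariates, $m_i^\pm$ has a geometric tail because $g\ge c$. Hence $E\max_jR_j^2\le CE[b(X)^2]$, and (7) implies
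$$\limsup_nP\big(\sqrt n|\hat\psi_b-\psi_b|>\eta\big)\le C\eta^{-2}\sum_aE[b_a(X)^2].$$
The estimation error is linear in $b$, and the claimed variance is continuous in $L^2(P_X)$. Since Lipschitz functions are dense in that space, we may assume that $b$ is Lipschitz.

*Step 3: removing the pivot.* For $1\le k<N$, we have $B_{k+1}^+-B_k^-=b(x_{k+1})-b(x_k)$. Also $\max_k|B_k^\pm|\le C\log n$, and both $b$ and $Q$ have bounded variation. Reindexing the first sum in $R_j$ gives, uniformly in $j$,
$$R_j=S(y^{(j)})+O\Big(\frac{\log n}{\sqrt n}\Big),\qquad S(y):=n^{-1/2}\sum_kB_k^-\{y_k-Q(x_k)\}.$$
Given $(\mathcal D,U)$, the two arms and their auxiliary copies are independent, and $J_a$ depends only on the outcomes of arm $a$. By Lemma 5, the limit law in (7) is thus the same as that of $H_n+S_0+S_1$, with each $S_a$ evaluated at the unshifted outcomes.

*Step 4: the variance.* Let $n_k=\#\{i:x_k\le X_i<x_{k+1}\}$ and $h=b^2\sigma^2$. Since $B_k^-=n_kb(x_k)+O(\log^2n/n)$,
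$$\operatorname{Var}(S\mid\mathcal D)=\frac1n\sum_kh(x_k)n_k^2+o(1)=\sum_{r\ge0}(2r+1)\,\frac1n\sum_kh(x_k)1\{n_k>r\}+o(1).$$
Order all $n$ units by covariate. The inner average equals
$$\frac1n\sum_{i\le n-r}h(X_{(i)})\,1\{A_{(i)}=a,\ A_{(i+1)}\ne a,\dots,A_{(i+r)}\ne a\}.$$
Given the covariates, the summands are bounded and $r$-dependent. The largest spacing tends to zero and $g$ is continuous, so for fixed $r$ this average converges in probability to $E[hg(1-g)^r]$.

Its expectation is at most $C(1-c)^r$ for all $n$, so we may sum the limits over $r$. Using $\sum_r(2r+1)(1-g)^r=(2-g)/g^2$, we obtain
$$\operatorname{Var}(S_0+S_1\mid\mathcal D)\ \xrightarrow{P}\ V:=\sum_aE\Big[b_a^2\sigma_a^2\,\frac{2-g_a}{g_a}\Big].$$

*Step 5: normality.* Given $\mathcal D$, the sum $S_0+S_1$ consists of independent centered terms of size $O(\log n/\sqrt n)$. By the Lindeberg theorem, its conditional characteristic function converges in probability to that of $N(0,V)$.

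The term $H_n$ is $\mathcal D$-measurable and converges in law to $N(0,\operatorname{Var}(\sum_ab_aQ_a))$. So the sum is asymptotically normal and the variances add. The identity $(2-g)/g=1/g+(1-g)/g$ gives the stated formula. Joint convergence follows from linearity and the Cramér–Wold device. ∎

## D Proof of the Claim in Remark 3

Under the conditions of the remark, $\|u^\ell\|\le1/2$ and the right side of (4) is bounded by a constant. The error in (5) is therefore bounded uniformly in $n$, $\ell$ and $x$. So there is a constant $\eta>0$ such that $\max_ke_k^\ell\le\eta$ makes $F^\ell$ feasible in (2). In that case, Cauchy–Schwarz gives $\|f\|^2\le\|F^\ell\|^2\le C\ell$.

The reproducing property gives
$$|f^{(m)}(x)|^2\le\|f\|^2\,\frac{\kappa^m(2m)!}{m!}\le\|f\|^2(4\kappa)^m\,m!.$$
Since $f$ has $m$ zeros in $[0,1]$, the remainder formula for polynomial interpolation gives $1\le|f(x_1)|\le\|f^{(m)}\|_\infty/m!$. Hence $\ell\ge c\,m!/(4\kappa)^m$. On $\mathcal G$ we have $m\ge c_0n$, and $\kappa\le\sqrt n$, so $\ell\ge e^{cn\log n}$. ∎
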